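# Understanding the Limits of Private Learning from Class-Dependent Noise: A Water-Filling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feature learning model of long-tailed data, each class has its own noise matrix $\mathbf A_k$, and a network can classify an example from its noise patch alone. Existing analyses bound the error of DP-SGD on this task from above. They leave open how much error privacy itself forces, and which property of $\mathbf A_k$ governs it. We answer both questions for over-parameterized Gaussian noise with an arbitrary leading spectrum. With $n$ examples per class, the optimal test error under $\epsilon$-differential privacy is $\exp(-\mathrm{Cap})$, where $\mathrm{Cap}$ is the Shannon capacity of the Gaussian channel with matrix $\mathbf A_k/\|\mathbf A_k\|_F$ and power $\Theta(n\epsilon)$. This determines the sample complexity up to a constant factor, down to errors exponentially small in the stable rank. Under concentrated privacy, which covers DP-SGD, the law holds with the squared spectrum, up to a factor of four in the exponent. The upper bounds are attained by a two-layer ReLU network. The lower bounds hold for every classifier, and they exhibit a rare subpopulation on which all private learners fail.

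## 1. Introduction

Differential privacy (DP) costs the most accuracy on atypical data (Bagdasaryan et al., 2019; Feldman, 2020). Zhang et al. (2026) study this effect in the model of Xu and Chen (2025), where an example of class $k$ contains a noise patch $\boldsymbol\xi=\mathbf A_k\boldsymbol\zeta$. Examples without a useful signal must be recognized through this patch. Clean training does so when the noise matrices of different classes overlap little. For DP-SGD, Zhang et al. prove an upper bound on the error that deteriorates with the injected noise.

An upper bound for one algorithm cannot show that any example is hard. This leads to the following question.

> *As a function of the noise matrices, what is the smallest test error that any private learner can reach from the noise patch, and which examples bear that error?*

Our contributions are as follows.

- **A formula for the optimal private error.** The error exponent is the water-filling capacity of the noise spectrum (Theorem 1). It does not depend on the ambient dimension, and it stays bounded as the overlap between classes vanishes.
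- **Tight sample complexity.** Constant error takes $\Theta(\|\mathbf A_k\|_F^2/(\epsilon\|\mathbf A_k\|_{\rm op}^2))$ examples. Smaller errors depend on the whole spectrum (Corollary 1). With a single large eigenvalue, the optimal $\epsilon$-DP error decays only like $n^{-1/2}$.
- **A long tail shared by all private learners.** The unavoidable errors fall on examples whose leading principal components are unusually small (Theorem 2).

## 2. Related Work

**Feature Learning under Privacy.** Shi et al. (2025), Xu and Chen (2026) and Zhang et al. (2026) analyze noisy gradient methods on two-layer CNNs. Their results concern those particular algorithms, whereas ours are minimax over all private learners.

**Lower Bounds from Memorization.** Brown et al. (2021) and Feldman et al. (2025) use strong data processing inequalities to show that recognizing a cluster from few examples requires memorization. This implies privacy lower bounds at constant error. Their clusters differ in their means. Our classes differ only in covariance, and we follow the error into the exponentially small range.

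**Dimension-Free Private Learning.** Singhal and Steinke (2021) and Tsfadia (2024) recover a subspace privately when the data lie in it or close to it. Gaucher et al. (2026) prove lower bounds for private outputs that correlate with an unknown subspace. In our setting, half of the variance lies in directions too weak to estimate. Margin-based learners (Nguyen et al., 2020) apply to the features $\boldsymbol\xi\boldsymbol\xi^\top$, but their guarantee can be quadratically worse (Remark 2). To our knowledge, the optimal private error for a general spectrum was not known.

**Techniques.** Our learner iterates the exponential mechanism (McSherry and Talwar, 2007) with deflation, an idea from private PCA (Kapralov and Talwar, 2013). The lower bounds use transportation inequalities in the manner of Marton (1986). Lemma 7 is a form of the fingerprinting, or score attack, argument (Dwork et al., 2015; Cai et al., 2021).

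## 3. Problem Setup

**Notations.** The number of classes $K\ge2$ is fixed. The letters $c,C$ denote positive constants that depend only on $K$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm, and $\log_+=\max\{\log,0\}$.

**Definition 1 (Data Generation Model).** A *spectrum* $\boldsymbol\lambda$ is a sequence $\lambda_1\ge\dots\ge\lambda_r>0$ with sum $1$. Let $\boldsymbol\Lambda=\mathrm{diag}(\boldsymbol\lambda)$. An *instance* consists of matrices $\mathbf A_k=\mathbf U_k\boldsymbol\Lambda^{1/2}$, $k\in[K]$, with $\mathbf U_k\in\mathbb R^{d\times r}$, such that:

1. $\frac12\mathbf I\preceq\mathbf U_k^\top\mathbf U_k\preceq2\mathbf I$.
2. $\|\boldsymbol\Pi_k\boldsymbol\Pi_l\|_{\rm op}\le n^{-1/2}$ for $k\ne l$, where $\boldsymbol\Pi_k$ projects onto the range of $\mathbf A_k$.

The class distribution $\mathcal D_k$ is the law of $\boldsymbol\xi=\mathbf A_k\boldsymbol\zeta$ with $\boldsymbol\zeta\sim\mathcal N(0,\mathbf I_r)$. The training set has $n$ independent examples from each class.

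This is the model of Zhang et al. (2026) with Gaussian noise and with the signal vectors set to zero, which isolates learning from the noise patch. By item 1, the eigenvalues of $\mathbf A_k\mathbf A_k^\top$ equal $\boldsymbol\lambda$ up to a factor of two. We call $r_0=1/\lambda_1$ the *stable rank*. It is of order $\|\mathbf A_k\|_F^2/\|\mathbf A_k\|_{\rm op}^2$.

**Two-layer CNN.** The network computes $F_k(\boldsymbol\xi)=\frac1m\sum_{j=1}^m\max\{0,\langle\mathbf w_{k,j},\boldsymbol\xi\rangle\}$ and predicts the class with the largest output. Ties count as errors. For any classifier $f$, let
$$\mathcal L_{\mathcal D}(f)=\frac1K\sum_k\mathbb P_{\boldsymbol\xi\sim\mathcal D_k}[f(\boldsymbol\xi)\ne k].$$

**Definition 2 (Privacy).** Let $\nu,\nu'$ be the output laws of a learner on two datasets that differ in one example. The learner is $(\epsilon,\delta)$-DP if always $\nu(E)\le e^\epsilon\nu'(E)+\delta$, and $\epsilon$-DP if $\delta=0$. It is $\rho$-zCDP if the Rényi divergences always satisfy $D_a(\nu\|\nu')\le a\rho$ for $a\ge1$.

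An $\epsilon$-DP step is $(\epsilon^2/2)$-zCDP, and both parameters add under composition. Also, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016). DP-SGD is a composition of Gaussian mechanisms and therefore satisfies zCDP.

We write $\mathcal L^*_\epsilon$ for the infimum, over $\epsilon$-DP learners, of the supremum over instances of $\mathbb E\,\mathcal L_{\mathcal D}(f)$. We define $\mathcal L^*_\rho$ in the same way for $\rho$-zCDP. Learners may know $\boldsymbol\lambda$ and may output any classifier.

**Training algorithm.** The parameters are an integer $q$, a number $\beta\in(0,1]$ and thresholds $\theta_1,\dots,\theta_q$. Each class is treated separately. Let $\boldsymbol\xi_i$ be its patches. For $j=1,\dots,q$, draw $\mathbf w_j$ from the law proportional to $e^{\beta\,\mathrm{sc}_j(\mathbf w)}\gamma(d\mathbf w)$, where
$$\mathrm{sc}_j(\mathbf w)=\min_{\mathbf a\in\mathbb R^{j-1}}\#\Big\{i:\Big|\Big\langle\mathbf w-\sum_{l<j}a_l\mathbf w_l,\ \boldsymbol\xi_i\Big\rangle\Big|\ge\theta_j\Big\}.\tag{1}$$
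The score rewards responses that the earlier filters cannot explain. The class receives the $m=2q$ filters $\pm\mathbf w_1,\dots,\pm\mathbf w_q$.

## 4. Main Results

The following condition is needed only for the lower bounds.

**Condition 1.** For a sufficiently large constant $c_1$:

(a) The eigenvalues $\lambda_j\le1/(c_1n)$, called the *bulk*, sum to at least $1/2$. We denote the largest of them by $\lambda_{\rm b}$.

(b) $d\ge c_1nr$.

Part (a) is an over-parameterization condition of the kind used for benign overfitting (Bartlett et al., 2020). Condition 1(a) of Zhang et al. (2026) places every eigenvalue in the bulk, while ours leaves half of the trace unrestricted. Part (b) makes randomly oriented classes nearly orthogonal.

For a nonincreasing positive sequence $\boldsymbol\mu$ and $P>0$, define
$$\mathrm{Cap}(\boldsymbol\mu,P)=\max\Big\{\frac12\sum_j\log(1+s_j\mu_j):\ s_j\ge0,\ \sum_js_j\le P\Big\}.$$
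This is the capacity of parallel Gaussian channels with gains $\mu_j$ and total power $P$. We write $\boldsymbol\lambda^2=(\lambda_j^2)_j$.

**Theorem 1 (Optimal test error).** *Under Condition 1, the following hold for $\epsilon,\rho\in(0,1]$.*

1. *(Pure privacy)*
$$\tfrac18e^{-\mathrm{Cap}(\boldsymbol\lambda,\,Cn\epsilon)}\ \le\ \mathcal L^*_\epsilon\ \le\ 2e^{-\mathrm{Cap}(\boldsymbol\lambda,\,cn\epsilon)}+e^{-5r_0}.$$
2. *(Concentrated privacy)*
$$\tfrac18e^{-\mathrm{Cap}(\boldsymbol\lambda^2,\,Cn^2\rho)}\ \le\ \mathcal L^*_\rho\ \le\ 2e^{-\frac14\mathrm{Cap}(\boldsymbol\lambda^2,\,cn^2\rho)}+e^{-5r_0}.$$

*The network trained by (1) attains both upper bounds, for every spectrum and every $d$. The lower bound of Statement 2, with $\rho=\epsilon^2$, also holds for $(\epsilon,\delta)$-DP learners whenever $\delta(d+\log(1/\delta))\le\epsilon^2$.*

For $\delta\le1/e$, the upper bound of Statement 2 applies to $(\epsilon,\delta)$-DP with $\rho=\epsilon^2/(16\log(1/\delta))$.

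**Remark 1 (Intuition).** Shifting a Gaussian filter by $\sqrt{s_j}$ along the $j$-th eigenvector costs $s_j/2$ nats, and $\epsilon$-DP allows about $n\epsilon$ nats in total. On a test patch, that filter returns $\sqrt{s_j\lambda_j}\,\zeta_j$ plus unit noise. All the responses look like pure noise with probability about $\prod_j(1+s_j\lambda_j)^{-1/2}$. Minimizing this product is the water-filling problem.

**Corollary 1 (Sample complexity).** *Assume Condition 1. For $2e^{-5r_0}\le\alpha\le1/16$, let*
$$N(\alpha)=\min_{1\le q\le r}\ \frac{q}{(\alpha^2\lambda_1\cdots\lambda_q)^{1/q}}.$$
*Then $\mathcal L^*_\epsilon\le\alpha$ if $n\epsilon\ge CN(\alpha)$, and $\mathcal L^*_\epsilon>\alpha$ if $n\epsilon\le cN(\alpha)$. At $\alpha=1/16$, the threshold is $n=\Theta(r_0/\epsilon)$ for $\epsilon$-DP and $n=\Theta(r_0/\sqrt\rho)$ for $\rho$-zCDP.*

**Remark 2 (Compared with prior work).** The lower bounds are due to privacy alone. They hold for every large $d$, and on the hard instances a non-private network with *one* example per class has error tending to zero as $d\to\infty$ (Appendix C.1). Thus a small overlap between classes, which drives the non-private bound of Xu and Chen (2025), does not suffice under privacy.

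For the upper bounds, note that the features $\boldsymbol\xi\boldsymbol\xi^\top$ have average margin $O((\sum_j\lambda_j^2)^{1/2})$. Margin-based guarantees therefore ask for order $1/(\epsilon\sum_j\lambda_j^2)$ examples. This can be as large as $r_0^2/\epsilon$, against our $r_0/\epsilon$.

We next describe the examples that carry the error.

**Definition 3 (Flattened tail).** For $\tau>0$ and $p\in\{1,2\}$, let $\mathcal Q_k$ be the law of $\mathbf A_k\boldsymbol\zeta$ when the $\zeta_j$ are independent centered Gaussians with variances $\min\{1,\tau/\lambda_j\}^p$. Let
$$\pi=\prod_j\min\{1,\tau/\lambda_j\}^{p/2}.$$

Comparing the densities of $\boldsymbol\zeta$ gives $\mathcal D_k\ge\pi\mathcal Q_k$. So $\mathcal Q_k$ is a subpopulation of class $k$ with frequency $\pi$. We define $\mathcal L_{\mathcal Q}$ like $\mathcal L_{\mathcal D}$. Training data are still drawn from $\mathcal D_k$.

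**Theorem 2 (Error on the tail).** *Assume Condition 1 and let $\tau\ge\lambda_{\rm b}$. For an $\epsilon$-DP learner, set $p=1$ and $\kappa=4n\epsilon\tau$. For a $\rho$-zCDP learner, set $p=2$ and $\kappa=200\rho(n\tau+n^2\tau^2)$. Then on some instance,*
$$\mathbb E\,\mathcal L_{\mathcal Q}(f)\ \ge\ \max\Big\{1-\tfrac1K-\sqrt\kappa-e^{-5n},\ \tfrac15e^{-3\kappa}\Big\}-e^{-r}.$$
*The second case, with $\rho=8\epsilon^2$, also covers the $(\epsilon,\delta)$-DP learners of Theorem 1.*

**Remark 3 (Disparate impact).** Suppose $n\epsilon\gg r_0$, and take $\tau$ so that $\kappa$ is small. The overall error can then be small, yet no private learner can guarantee much better than chance on $\mathcal Q$.

This tail differs from the $L$-long tail of Zhang et al., which selects an unusually *large* projection on a clean filter. For Gaussian noise, that tail has probability $\mathbb P[\mathcal N(0,1)\ge L]$. Our upper bounds transfer to it after division by this probability.

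## 5. Examples

We report no experiments and instead evaluate the law on two spectra. Let $t=n\epsilon/r_0$ for pure privacy and $t=n\sqrt\rho/r_0$ for zCDP. We assume that $t$ exceeds a large constant and that the errors below exceed $e^{-r_0}$.

**Spikes over a bulk.** Suppose a fixed number $s$ of eigenvalues equal $1/r_0$ and the rest are in the bulk. The synthetic data of Zhang et al. have this shape, with one exceptional eigenvalue. Here
$$\mathrm{Cap}(\boldsymbol\lambda,P)=\tfrac s2\log\big(1+P/(sr_0)\big)+O(P/n),$$
so $\mathcal L^*_\epsilon=\Theta(t^{-s/2})$. Likewise $\mathcal L^*_\rho=\Omega(t^{-s})$. In this regime, no tuning of DP-SGD gives exponential decay in $n$.

**Power laws.** Let $\lambda_j\propto j^{-a}$ with $0<a<1$. Condition 1(a) holds when $r/n$ is large. By Lemma 2(b),
$$\log(1/\mathcal L^*_\epsilon)=\Theta\big(t^{1/(1+a)}\big),\qquad\log(1/\mathcal L^*_\rho)=\Theta\big(t^{2/(1+2a)}\big).$$
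The two notions of privacy share the same threshold but have different exponents beyond it.

## 6. Conclusion

The best private error from class-dependent noise is set by a water-filling capacity, and an explicit atypical subpopulation accounts for it. Our results assume Gaussian noise and zero signals. We do not know whether the factor four for zCDP can be removed. We also do not claim that (1) can be sampled efficiently or that DP-SGD attains the optimum.

## Appendix A. Key Lemmas

**Lemma 1 (Standard facts).**

(a) *If $\mathbf X$ has $n$ independent $\mathcal N(0,\boldsymbol\Sigma)$ columns, then $\mathbb E\|\mathbf X\|_{\rm op}\le\sqrt{\mathrm{Tr}\,\boldsymbol\Sigma}+\sqrt{n\|\boldsymbol\Sigma\|_{\rm op}}$. This norm has variance at most $\|\boldsymbol\Sigma\|_{\rm op}$, and it exceeds its mean by $t\|\boldsymbol\Sigma\|_{\rm op}^{1/2}$ with probability at most $e^{-t^2/2}$. The singular values of a standard Gaussian $d\times j$ matrix, $j\le d$, lie in $\sqrt d\pm(\sqrt j+t)$ with probability at least $1-2e^{-t^2/2}$.*

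(b) *$\mathbb P[\chi_n^2\ge10n]\le e^{-2n}$ and $\mathbb P[\chi_j^2\le jx]\le(ex)^{j/2}$.*

(c) *There are absolute constants $c_3\le1$ and $C_3\in\mathbb N$ with the following property. Take $N\ge C_3j$ independent samples from any law on $\mathbb R^j$. With probability at least $1-e^{-c_3N}\ge\frac12$, every slab $\{|\langle\mathbf a,\cdot\rangle|<\theta\}$ has empirical measure within $1/20$ of its true measure.*

(d) *If $\nu$ has density $\phi$ with respect to $\nu_0=\mathcal N(0,v\mathbf I)$, then its Wasserstein distance to $\nu_0$ satisfies*
$$W_2^2(\nu,\nu_0)\le2v\,\mathrm{KL}(\nu\|\nu_0)\le v^2\,\mathbb E_\nu\|\nabla\log\phi\|^2.$$

(e) *If $\nu(E)\ge\frac12$, then $\nu'(E)\ge\frac14e^{-2\mathrm{KL}(\nu\|\nu')}$.*

Part (a) is in Vershynin (2018), and (b) consists of Chernoff bounds. Part (c) is the VC theorem combined with McDiarmid's inequality. Part (d) combines Talagrand (1996) and Gross (1975). Part (e) follows from $\mathrm{KL}(\nu\|\nu')\ge\nu(E)\log(1/\nu'(E))-\log2$.

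The water-filling theorem (Cover and Thomas, 2006) states that
$$\mathrm{Cap}(\boldsymbol\mu,P)=\tfrac12\sum_j\log_+(\mu_j/\ell),$$
where the *level* $\ell$ solves $\sum_j(1/\ell-1/\mu_j)_+=P$. We also use the equal-power quantity
$$\mathrm{Eq}(\boldsymbol\mu,P)=\max_{q\ge0}\ \tfrac12\sum_{j\le q}\log(P\mu_j/q).$$
At a maximizing $q$, all terms are nonnegative, since otherwise dropping the last one would increase the sum.

**Lemma 2.**

(a) $\mathrm{Cap}(\boldsymbol\mu,P)+P\ell\le\mathrm{Cap}(\boldsymbol\mu,e^2P)$.

(b) $\mathrm{Eq}(\boldsymbol\mu,P)\le\mathrm{Cap}(\boldsymbol\mu,P)\le\max\{\frac12,\mathrm{Eq}(\boldsymbol\mu,11P)\}$.

*Proof.* Let $s_j=(1/\ell-1/\mu_j)_+$ and $x_j=s_j\ell\in[0,1)$. The $x_j$ are nonincreasing, and their sum is $Q=P\ell$.

(a) By convexity of the exponential,
$$\frac{1+e^2s_j\mu_j}{1+s_j\mu_j}=1+(e^2-1)x_j\ge e^{2x_j}.$$
Take logarithms and sum over $j$.

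(b) The first inequality follows by giving power $P/q$ to each of the first $q$ channels. For the second, write $2\,\mathrm{Cap}=\sum_j-\log(1-x_j)$, and note that $-\log(1-x)\le2x$ for $x\le\frac12$. If $Q<\frac12$, this gives $\mathrm{Cap}\le\frac12$.

Otherwise, let $q$ be the smaller of $\lceil2Q\rceil$ and the number of positive $x_j$. Then $q\le4Q$. If positive $x_j$ remain beyond index $q$, each is at most $Q/q\le\frac12$, so together they contribute at most $2Q\le q$. Hence
$$2\,\mathrm{Cap}\le\sum_{j\le q}\log(e\mu_j/\ell)\le\sum_{j\le q}\log(4eP\mu_j/q).\qquad\square$$

**Lemma 3.** *If $\mathbf y\sim\mathcal N(0,\mathbf B)$ in $\mathbb R^q$ and $R\ge1$, then $\mathbb P[\|\mathbf y\|_1\le qR]\le(CR)^q\det(\mathbf I+\mathbf B)^{-1/2}$.*

*Proof.* An independent $\mathbf y'\sim\mathcal N(0,\mathbf I)$ has $\|\mathbf y'\|_1\le2q$ with probability at least $\frac12$. So the probability in question is at most $2\,\mathbb P[\|\mathbf y+\mathbf y'\|_1\le3qR]$. The density of $\mathbf y+\mathbf y'$ is at most $\det(\mathbf I+\mathbf B)^{-1/2}$, and the $\ell_1$ ball has volume $(6qR)^q/q!\le(6eR)^q$. $\square$

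## Appendix B. Analysis of the Private Network

### B.1 Privacy

Adding one example raises the score of its class by $0$ or $1$ at every $\mathbf w$. It therefore changes the density of $\mathbf w_j$ by a factor in $[e^{-\beta},e^\beta]$. A replacement is one removal and one addition, so round $j$, taken over all classes, is $2\beta$-DP. By composition, the algorithm is $2q\beta$-DP and $2q\beta^2$-zCDP.

### B.2 Filters with a high score have enough prior mass

We use the algorithm in two modes.

- *Pure mode:* $j'=j$, and $q\beta\le c_3/2$.
- *Concentrated mode:* $j'=2j-1$.

In both modes we set $\theta_j^2=c_2\beta n\lambda_{j'}$ for a small absolute constant $c_2$. We assume $q'\le r$ and $\theta_q\ge1$. Then $q'\le1/\lambda_{q'}\le c_2n$, so Lemma 1(c) applies to $n$ samples in dimension up to $q'$.

Fix a class. Let $\boldsymbol\Sigma$ be its covariance and $\mathbf X=[\boldsymbol\xi_1,\dots,\boldsymbol\xi_n]$ its data.

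**Lemma 4.** *For each $j\le q$, with probability at least $1-2e^{-c_3n/2}$ over the data and $\mathbf w_1,\dots,\mathbf w_{j-1}$,*
$$\gamma\{\mathbf w:\mathrm{sc}_j(\mathbf w)\ge0.8n\}\ge\tfrac14e^{-\beta n/10}.\tag{2}$$

*Proof in pure mode.* First fix $\mathbf w_1,\dots,\mathbf w_{j-1}$ independently of the data. The quadratic form
$$\mathbf w\mapsto\min_{\mathbf a}\Big\|\boldsymbol\Sigma^{1/2}\Big(\mathbf w-\sum_la_l\mathbf w_l\Big)\Big\|^2$$
differs from $\boldsymbol\Sigma$ by a matrix of rank at most $j-1$. Its top eigenvalue is therefore at least $\lambda_j/2$.

Let $E$ be the set on which this form is at least $100\theta_j^2$. For small $c_2$,
$$\gamma(E)\ge\mathbb P\big[|\mathcal N(0,1)|\ge\sqrt{200c_2\beta n}\big]\ge\tfrac12e^{-\beta n/10}.$$
For $\mathbf w\in E$, every residual in (1) has magnitude at least $\theta_j$ with probability at least $0.9$. Apply Lemma 1(c) to the vectors $(\langle\mathbf w_1,\boldsymbol\xi_i\rangle,\dots,\langle\mathbf w_{j-1},\boldsymbol\xi_i\rangle,\langle\mathbf w,\boldsymbol\xi_i\rangle)$. It gives $\mathrm{sc}_j(\mathbf w)\ge0.8n$ except with probability $e^{-c_3n}$. By Markov's inequality, this holds on half of the $\gamma$-mass of $E$ except with probability $2e^{-c_3n}$.

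Given the data, the actual earlier filters have joint density at most $e^{q\beta n}\le e^{c_3n/2}$ with respect to independent Gaussians. The failure probability grows by at most this factor. $\square$

*Proof in concentrated mode.* Here the earlier filters may depend strongly on the data, so we prove (2) for all their values at once.

Let $\boldsymbol\Pi$ project onto the top $j'$ eigenvectors of $\boldsymbol\Sigma$. Let $\mathbf v_i\sim\mathcal N(0,\mathbf I_{j'})$ be the standardized coordinates of $\boldsymbol\xi_i$ along them. By Lemma 1(c), except with probability $e^{-c_3n}$,
$$\#\{i:|\langle\mathbf u,\mathbf v_i\rangle|<\tfrac1{20}\}\le0.1n\quad\text{for every unit vector }\mathbf u.\tag{3}$$
Fix such data and any earlier filters.

Let $J$ be a list of $N=C_3j'$ independent uniform indices from $[n]$, and let $\mathbf V_J$ have rows $\mathbf v_i$, $i\in J$. Call $J$ *spread* if $\mathbf V_J^\top\mathbf V_J\succeq\frac N{1000}\mathbf I$. Let $\Delta_J(\mathbf w)$ be the distance in $\mathbb R^N$ from $\mathbf X_J^\top\mathbf w$ to the span of $\mathbf X_J^\top\mathbf w_1,\dots,\mathbf X_J^\top\mathbf w_{j-1}$.

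Suppose $\mathrm{sc}_j(\mathbf w)<0.8n$. Then some $\mathbf a$ makes the residuals smaller than $\theta_j$ on a set $I$ with $|I|>n/5$. The list $J$ lies in $I$ with probability at least $5^{-N}$. By (3), each slab in (3) contains at most half of $I$. Lemma 1(c) for the uniform law on $I$ then shows that $J$ is spread with conditional probability at least $\frac12$. Hence
$$\mathbb P_J\big[J\text{ is spread and }\Delta_J(\mathbf w)^2\le N\theta_j^2\big]\ge\tfrac125^{-N}.\tag{4}$$

Now fix a spread $J$, let $t=\beta n/10$, and draw $\mathbf w$ from $\nu=\mathcal N(0,\mathbf I+\frac t{j'}\boldsymbol\Pi)$. The covariance of $\mathbf X_J^\top\mathbf w$ dominates $\frac{t\lambda_{j'}}{2j'}\mathbf V_J\mathbf V_J^\top$. It therefore has $j'$ eigenvalues of size at least $t\lambda_{j'}N/(2000j')$. By interlacing, $j$ such eigenvalues survive the removal of $j-1$ dimensions. For small $c_2$, Lemma 1(b) gives
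$$\nu\{\Delta_J^2\le N\theta_j^2\}\le\mathbb P[\chi_j^2\le4\cdot10^4c_2j]\le\tfrac145^{-N}.$$
Comparing this with (4) by Fubini's theorem gives $\nu\{\mathrm{sc}_j<0.8n\}\le\frac12$. Since $\mathrm{KL}(\nu\|\gamma)\le t/2$, Lemma 1(e) yields (2). $\square$

### B.3 From scores to test error

Let $\mathbf W$ have rows $\mathbf w_1,\dots,\mathbf w_q$, and let $\mathbf H$ project onto the column span of $\mathbf X$.

**Lemma 5.** *Except with probability $10q/\prod_j\theta_j$,*
$$\|\mathbf W\mathbf H\|_F^2\le10nq\qquad\text{and}\qquad\det(\mathbf I+\mathbf W\boldsymbol\Sigma\mathbf W^\top)\ge c^q\prod_j\theta_j^2.$$

*Proof.* Under (2), the probability that $\mathrm{sc}_j(\mathbf w_j)<n/2$ is at most $4e^{\beta n/10}e^{-0.3\beta n}=4e^{-\beta n/5}$. If this happens for no $j$, then Gram–Schmidt applied to the vectors $\mathbf X^\top\mathbf w_j$ gives
$$\det\big(\tfrac1n\mathbf W\mathbf X\mathbf X^\top\mathbf W^\top\big)\ge\prod_j(\theta_j^2/2).\tag{5}$$

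Write $\mathbf X=\mathbf X_1+\mathbf X_2$, where $\mathbf X_1$ is the part along the top $\min\{n,r\}$ eigenvectors of $\boldsymbol\Sigma$. The remaining eigenvalues are at most $2/n$. By Lemma 1(a), except with probability $2e^{-n}$,
$$\tfrac1n\mathbf X_1\mathbf X_1^\top\preceq16\boldsymbol\Sigma\qquad\text{and}\qquad\|\mathbf X_2\|_{\rm op}\le5.$$

Given the data, each $\mathbf w_j$ has density at most $e^n$ with respect to $\gamma$. By Lemma 1(b), its projections onto the column spans of $\mathbf X$ and of $\mathbf X_2$ have squared norm at most $10n$, except with probability $2e^{-n}$. This gives the first claim. It also gives
$$\tfrac1n\mathbf W\mathbf X\mathbf X^\top\mathbf W^\top\preceq32\,\mathbf W\boldsymbol\Sigma\mathbf W^\top+\mathbf E,$$
where $\mathbf E=\frac2n\mathbf W\mathbf X_2\mathbf X_2^\top\mathbf W^\top$ has trace at most $500q$.

For positive semidefinite $\mathbf B$, we have
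$$\det(32\mathbf B+\mathbf E)\le\det(\mathbf I+32\mathbf B)\det(\mathbf I+\mathbf E)\le(32\cdot501)^q\det(\mathbf I+\mathbf B).$$
Together with (5), this proves the second claim.

The total failure probability is at most $10q\exp(-\min\{\frac15,\frac{c_3}2\}\beta n)$. Since $\prod_j\theta_j\le\exp(\frac12\sum_j\theta_j^2)\le e^{c_2\beta n/2}$, it is at most $10q/\prod_j\theta_j$ for small $c_2$. $\square$

**Lemma 6.** *There is a constant $C_4\ge1$ such that, on every instance,*
$$\mathbb E\,\mathcal L_{\mathcal D}\le\prod_{j\le q}(C_4/\theta_j)+e^{-5r_0}.$$

*Proof.* We index $\mathbf W$, $\mathbf H$ and $\boldsymbol\Sigma$ by the class, so that $F_k(\boldsymbol\xi)=\|\mathbf W_k\boldsymbol\xi\|_1/m$. Let $\boldsymbol\xi\sim\mathcal D_k$. By Lemma 1(a), $\|\boldsymbol\xi\|\le6$ except with probability $e^{-5r_0}$.

Fix $l\ne k$. The scores of class $l$ depend only on $\mathbf W_l\mathbf H_l$, so the rest of $\mathbf W_l$ remains standard Gaussian. Thus $\|\mathbf W_l(\mathbf I-\mathbf H_l)\boldsymbol\xi\|\le\|\boldsymbol\xi\|\|\mathbf g\|$, where $\mathbf g\sim\mathcal N(0,\mathbf I_q)$ is independent of $\boldsymbol\xi$, the data, $\mathbf W_k$ and $\mathbf W_l\mathbf H_l$. Item 2 of Definition 1 gives $\|\mathbf H_l\boldsymbol\xi\|\le\|\boldsymbol\xi\|/\sqrt n$.

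When $\|\boldsymbol\xi\|\le6$ and the conclusions of Lemma 5 hold, we obtain
$$\|\mathbf W_l\boldsymbol\xi\|_1\le qR,\qquad R=6\big(\sqrt{10}+\|\mathbf g\|/\sqrt q\big).$$
So $F_k(\boldsymbol\xi)\le F_l(\boldsymbol\xi)$ forces $\|\mathbf W_k\boldsymbol\xi\|_1\le qR$. Apply Lemma 3 with $\mathbf B=\mathbf W_k\boldsymbol\Sigma_k\mathbf W_k^\top$, and use $\mathbb ER^q\le C^q$. The probability of this event is at most $C^q/\prod_j\theta_j$. Summing over $l$ and adding the failure probabilities finishes the proof. $\square$

### B.4 Proof of the upper bounds in Theorem 1

Both bounds are trivial when the capacity is at most $\frac12$. Otherwise, by Lemma 2(b), it suffices to attain the exponent $\mathrm{Eq}$, or $\frac14\mathrm{Eq}$, at eleven times the power.

*Statement 1.* Let $P=11cn\epsilon$, and let $q\ge1$ attain $\mathrm{Eq}(\boldsymbol\lambda,P)$. Run the pure mode with $\beta=c_3\epsilon/(2q)$, which is $\epsilon$-DP. For small $c$, we have $\theta_j^2/C_4^2\ge P\lambda_j/q\ge1$. Lemma 6 bounds the error by $e^{-\mathrm{Eq}(\boldsymbol\lambda,P)}+e^{-5r_0}$.

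*Statement 2.* Let $P=11cn^2\rho$, and let $q_*\ge1$ attain $\mathrm{Eq}(\boldsymbol\lambda^2,P)$. Run the concentrated mode with $q=\lceil q_*/2\rceil$ and $\beta=\sqrt{\rho/(2q)}$, which is $\rho$-zCDP. For small $c$, we have $\theta_j^4/C_4^4\ge P\lambda_{2j-1}^2/q_*\ge1$. The odd-indexed terms of a nonincreasing nonnegative sequence carry at least half of its sum. Hence $\sum_j\log(\theta_j/C_4)\ge\frac14\mathrm{Eq}(\boldsymbol\lambda^2,P)$, and Lemma 6 applies. $\square$

## Appendix C. Test Error Lower Bounds

### C.1 The hard instances

Let $\mathbf U_k=\mathbf G_k/\sqrt d$, where the $\mathbf G_k\in\mathbb R^{d\times r}$ are independent standard Gaussian matrices. By Lemma 1(a) and Condition 1(b), the singular values of $[\mathbf U_1,\dots,\mathbf U_K]$ lie in $1\pm1/(8\sqrt n)$ except with probability $e^{-r}$. In that case both items of Definition 1 hold. It therefore suffices to bound the error on average over the $\mathbf G_k$ and then subtract $e^{-r}$.

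As $d\to\infty$, the inner product of two patches tends to $0$ if their classes differ. It tends to $\boldsymbol\zeta^\top\boldsymbol\Lambda\boldsymbol\zeta'\ne0$ if their classes agree. So a network whose filters are $\pm$ one training patch per class has vanishing error, as stated in Remark 2.

From now on we multiply all patches by $\sqrt d$. The training patches of class $k$ are the columns of $\mathbf G_k\mathbf Z_k$, where $\mathbf Z_k$ has independent $\mathcal N(0,\boldsymbol\Lambda)$ columns. A test patch from $\mathcal Q_k$ is $\mathbf x=\mathbf G_k\mathbf z$, where
$$\mathbf z\sim\mathcal N(0,\boldsymbol\Lambda'),\qquad\lambda_j'=\lambda_j\min\{1,\tau/\lambda_j\}^p.$$

Let $\omega=(\mathbf Z_1,\dots,\mathbf Z_K,\mathbf z)$, and let $\mathcal G$ be the event that
$$[\mathbf Z_k,\mathbf z]^\top[\mathbf Z_k,\mathbf z]\succeq\tfrac14\mathbf I_{n+1}\quad\text{for all }k.\tag{6}$$
Since $\tau\ge\lambda_{\rm b}$, the bulk coordinates of $\mathbf z$ are not shrunk. The Gram matrix of the bulk rows has mean at least $\frac12\mathbf I$. By Bernstein's inequality and a $\frac14$-net, it deviates from its mean by more than $\frac14$ with probability at most $2\cdot9^{n+1}e^{-cc_1n}$. Hence $\mathbb P[\mathcal G]\ge1-e^{-5n}$.

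Given $\omega$, let $\nu_k$ be the joint law of the classifier $f$ and the test patch of class $k$. Let $\nu_0$ be the product of its two marginals. The law $\nu_0$ does not depend on $k$, because $\mathbf x\sim\mathcal N(0,\|\mathbf z\|^2\mathbf I)$ for every class. The main step is to show
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,\mathrm{KL}(\nu_0\|\nu_k)\big]\le\kappa.\tag{7}$$
This divergence is the reverse of the mutual information. That direction is what controls exponentially small errors.

We bound it by coupling. Suppose $\mathbf x=\mathbf y+h\mathbf g$, where $\mathbf g$ is standard Gaussian and independent of $(f,\mathbf y)$. Suppose $\mathbf y'$ has the law of $\mathbf y$ and is independent of $f$. Then joint convexity of KL gives
$$\mathrm{KL}(\nu_0\|\nu_k)\le\frac{\mathbb E\|\mathbf y-\mathbf y'\|^2}{2h^2}.\tag{8}$$

### C.2 Proof of (7) under pure privacy

Condition on $\mathbf Z_1,\dots,\mathbf Z_K$, and let $\mathbf P$ project onto the column span of $\mathbf Z_k$. The classifier depends on $\mathbf G_k$ only through $\mathbf G_k\mathbf P$. Group privacy over the $n$ patches of class $k$ gives $I(f;\mathbf G_k\mathbf P)\le n\epsilon$.

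Apply Lemma 1(d) to the posterior of $\mathbf G_k\mathbf P$ given $f$. It yields a matrix $\mathbf G'$ that has the law of $\mathbf G_k\mathbf P$, is independent of $f$, and satisfies
$$\mathbb E\|\mathbf G_k\mathbf P-\mathbf G'\|_F^2\le2n\epsilon.$$
This coupling does not involve $\mathbf z$.

Use (8) with $\mathbf y=\mathbf G_k\mathbf P\mathbf z$, $\mathbf y'=\mathbf G'\mathbf z$ and $h=\|(\mathbf I-\mathbf P)\mathbf z\|$. By (6), $h\ge\frac12$ on $\mathcal G$. Since $\boldsymbol\Lambda'\preceq\tau\mathbf I$, the left side of (7) is at most
$$2\,\mathbb E\|(\mathbf G_k\mathbf P-\mathbf G')\mathbf z\|^2\le4n\epsilon\tau.\qquad\square$$

### C.3 Proof of (7) under concentrated or approximate privacy

**Lemma 7.** *Let $f$ be a randomized function of $\mathbf g\sim\mathcal N(0,\mathbf I_d)$, and let $S=\mathbb E\|\mathbb E[\mathbf g\mid f]\|^2$. If $f$ is $\rho$-zCDP under arbitrary changes of $\mathbf g$, then $S\le2\rho$. If it is $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta(d+\log(1/\delta))\le\epsilon^2$, then $S\le16\epsilon^2$.*

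*Proof.* The distance between two means is at most $W_2$. In the first case, Lemma 1(d) therefore gives $S\le2I(f;\mathbf g)\le2\rho$.

In the second case, let $\mathbf m=\mathbb E[\mathbf g\mid f]$, and let $\mathbf g'$ be an independent copy of $\mathbf g$. The variables $T=\langle\mathbf m,\mathbf g\rangle$ and $T'=\langle\mathbf m,\mathbf g'\rangle$ have $(\epsilon,\delta)$-indistinguishable laws. Moreover, $\mathbb ET=S$, the law of $T'$ is symmetric, and $\mathbb E|T'|\le\sqrt S$. Integrating the tail probabilities up to a cutoff $M$ gives
$$S\le\sinh(\epsilon)\sqrt S+2\delta M+\mathbb E(T-M)_+.$$
Since $T\le\frac12(\|\mathbf m\|^2+\|\mathbf g\|^2)$, Jensen's inequality bounds the last term by $\mathbb E(\|\mathbf g\|^2-M)_+\le4\cdot2^{d/2}e^{-M/4}$. Taking $M=2d+4\log(1/\delta)$ yields $S\le2\epsilon\sqrt S+8\epsilon^2$. Hence $S\le16\epsilon^2$. $\square$

Fix $\omega\in\mathcal G$, and let $h^2=\frac18$. By (6), the training patches $\mathbf X=\mathbf G_k\mathbf Z_k$ and the test patch can be realized as
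$$[\mathbf X,\mathbf x]=[\mathbf Y,\mathbf y]+h[\mathbf N,\mathbf g].$$
Here $[\mathbf N,\mathbf g]$ is standard Gaussian and independent of $[\mathbf Y,\mathbf y]$. The rows of $[\mathbf Y,\mathbf y]$ are independent centered Gaussians with covariance $[\mathbf Z_k,\mathbf z]^\top[\mathbf Z_k,\mathbf z]-h^2\mathbf I$.

Let $\mathbf M=\mathbb E[\mathbf N\mid\mathbf Y,f]$. The joint law of $(\mathbf Y,\mathbf N,f)$ does not depend on $\mathbf z$, so neither does the law of $\mathbf M$. Given $\mathbf Y$, the columns of $\mathbf N$ are independent, and each affects a single example. Lemma 7 therefore gives
$$\mathbb E\|\mathbf M\|_F^2\le2n\rho.\tag{9}$$

Let $v=\|\mathbf z\|^2-h^2$ and $\mathbf b=\mathbf Z_k^\top\mathbf z$. Then $\mathbf y\sim\mathcal N(0,v\mathbf I)$ and $\mathbf Y=\mathbf y\mathbf b^\top/v+\mathbf Y_0$, with $\mathbf Y_0$ independent of $\mathbf y$. Let $\phi_f$ be the posterior density of $\mathbf y$ given $f$, relative to its prior. Differentiating the Gaussian density of $\mathbf X$ given $(\mathbf y,\mathbf Y_0)$ gives
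$$\nabla\log\phi_f(\mathbf y)=\frac{\mathbb E[\mathbf N\mathbf b\mid\mathbf y,f]}{hv}=\frac{\mathbb E[\mathbf M\mathbf b\mid\mathbf y,f]}{hv}.$$
The second equality holds because $(\mathbf N,f)$ is independent of $\mathbf y$ given $\mathbf Y$.

By Lemma 1(d) and Jensen's inequality, there is a coupling as in (8) with $\mathbb E\|\mathbf y-\mathbf y'\|^2\le\mathbb E\|\mathbf M\mathbf b\|^2/h^2$. Thus
$$\mathrm{KL}(\nu_0\|\nu_k)\le32\,\mathbb E\|\mathbf M\mathbf Z_k^\top\mathbf z\|^2.$$

Average over $\mathbf z$ and use (9). The left side of (7) is then at most $64n\rho\,\mathbb E\|\mathbf Z_k^\top\boldsymbol\Lambda'\mathbf Z_k\|_{\rm op}$. The columns of $(\boldsymbol\Lambda')^{1/2}\mathbf Z_k$ have covariance $\mathrm{diag}(\min\{\lambda_j,\tau\}^2)$, whose trace is at most $\tau$ and whose norm is at most $\tau^2$. By Lemma 1(a), the last expectation is at most $2\tau+3n\tau^2$. This proves (7). $\square$

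### C.4 Proof of Theorem 2

Fix $\omega\in\mathcal G$, draw the test label $k$ uniformly, and let $D=\frac1K\sum_k\mathrm{KL}(\nu_0\|\nu_k)$. Under $\nu_0$, the prediction is independent of the label, so it is wrong with probability at least $1-\frac1K\ge\frac12$.

By Pinsker's inequality, the true error given $\omega$ is at least $1-\frac1K-\sqrt{D/2}$. By Lemma 1(e), it is also at least $\frac14e^{-2D}$. Average both bounds over $\mathcal G$, using Jensen's inequality, (7) and $\mathbb P[\mathcal G]\ge1-e^{-5n}\ge0.99$. Subtracting $e^{-r}$ as in Appendix C.1 proves the theorem. $\square$

### C.5 Proof of the lower bounds in Theorem 1

For $p=1$, let $P=12n\epsilon$. For $p=2$, let $P=C'n^2\rho$ with a large absolute constant $C'$. In both cases $3\kappa\le0.1+P\tau^p$ for all $\tau$. For $p=2$, this follows from the AM–GM inequality and $\rho\le8$, which includes the $(\epsilon,\delta)$ case.

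Let $\ell$ be the water-filling level of $(\boldsymbol\lambda^p,P)$, and choose $\tau=\max\{\ell^{1/p},\lambda_{\rm b}\}$. Then $\log(1/\pi)\le\mathrm{Cap}(\boldsymbol\lambda^p,P)$. Also $3\kappa\le0.2+P\ell$, because $P\lambda_{\rm b}^p\le0.1$ for large $c_1$. Since $\mathcal L_{\mathcal D}\ge\pi\mathcal L_{\mathcal Q}$, Theorem 2 and Lemma 2(a) give an instance with
$$\mathbb E\,\mathcal L_{\mathcal D}\ge\tfrac15e^{-0.2}\,e^{-\mathrm{Cap}(\boldsymbol\lambda^p,\,e^2P)}-e^{-r}.$$
The capacity here is at most $\sum_j(e^2P)^{1/p}\lambda_j\le Cn$, while Condition 1(a) forces $r\ge c_1n/2$. For large $c_1$, the last term is absorbed and the prefactor is at least $\frac18$. $\square$

### C.6 Proof of Corollary 1

At $P=N(\alpha)$, the maximum over $q\ge1$ of $\frac12\sum_{j\le q}\log(P\lambda_j/q)$ equals $\log(1/\alpha)$. Multiplying $P$ by $16$ raises this maximum by at least $\log4$. Dividing $P$ by $65$ lowers it by more than $\log8$. Since $\log(1/(8\alpha))\ge\log2>\frac12$, Lemma 2(b) gives
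$$\mathrm{Cap}\big(\boldsymbol\lambda,16N(\alpha)\big)\ge\log\frac4\alpha,\qquad\mathrm{Cap}\big(\boldsymbol\lambda,N(\alpha)/715\big)<\log\frac1{8\alpha}.$$
Statement 1 of Theorem 1 now proves the first claim.

The thresholds at $\alpha=1/16$ follow from Theorem 1 and the bounds $\frac12\log(1+P\mu_1)\le\mathrm{Cap}(\boldsymbol\mu,P)\le\frac12P\mu_1$. $\square$
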